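# Balanced Social Learning without Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a designer of social learning know more than the public? In the two-action, binary-value model of Koh and Li (2026), myopic agents with heterogeneous tastes may abandon a high-value action. If both actions are chosen at the prior, a designer who stockpiles evidence can make this arbitrarily unlikely. We study a *real-time* designer, who may garble each arriving signal as a function of the public history but keeps no private record. We determine exactly the supremum probability that society discovers both actions to be high value. It depends on the experiment only through its lowest likelihood ratio $L$. For the priors above, approximate efficiency survives if and only if $L=0$, and otherwise the least failure probability is of order $L$.

As the impact of each signal vanishes, the value has a closed form. If tastes have range $\lambda<1$ and both priors are at most $\lambda$, two high-value actions are both discovered with optimal probability $e^{1-1/\lambda}/\lambda$. For small-impact signals, the same formula shows how far even an unrestricted designer must let public beliefs stray from the evidence. One bit of private memory, by contrast, recovers the full value of design.

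## 1. INTRODUCTION

A review platform can influence what society learns in two ways. It can *filter*, by deciding how to report each review when it arrives. It can also *stockpile*, by collecting reviews in private and acting on them later. A platform that only filters never acts on past information that its users lack. How much does it give up?

We answer this question in the model of Koh and Li (2026). Myopic agents choose between two actions, each of unknown binary value, and generate a signal about the action they choose. Their tastes differ by at most $\lambda<1$. An action whose public belief trails the other's by $\lambda$ is no longer chosen, and it may be lost even though its value is high. Koh and Li show that design essentially removes this inefficiency whenever both actions are chosen at the prior. Their policy stockpiles: it says nothing for a long time and then publishes everything. Noting how stark this is, they point to coarsening signals as an alternative.

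We find the exact limit of that alternative. A *real-time policy* may pool, censor or randomize the current signal. It may treat the two actions differently, and it may change its rule after every public history. It may not use past signals except through what it has already announced.

**What can filtering achieve?** Theorem 1 computes, for each experiment and prior in the model, the supremum probability that both actions are discovered to be high value. Tastes matter only through $\lambda$. The experiment matters only through $L$, the likelihood ratio of its worst news. At $L=0$, our formula reproduces the values that Koh and Li obtain for unrestricted design. For $L>0$, a fraction of order $L$ of the discovery probability is lost (Corollary 1). With noisy binary reviews, for example, the failure probability is bounded away from zero over all real-time policies.

Nearly optimal policies report only on the trailing action for as long as someone still chooses it. When that action is about to lose its last customer, they make any bad news about it as *harsh* as the experiment allows. Harsher bad news is needed less often to support the same good news.

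**How large is the loss?** Theorem 2 solves the problem in closed form as the impact of each signal vanishes. In this limit, it is enough to publish the trailing action's reviews and discard the leader's, without reading either. If both priors are at most $\lambda$, the optimal probability of discovering both actions, given that both are high value, is

$$\frac1\lambda\,e^{1-1/\lambda}.$$

This equals $2/e\approx0.74$ at $\lambda=1/2$, about $0.20$ at $\lambda=1/4$, and about $0.001$ at $\lambda=1/10$. With stockpiling, the supremum is $1$ in each case.

**How much secrecy is needed?** For small-impact signals, Theorem 3 gives a lower bound that applies to every information policy. To beat the closed-form value by a given margin, a designer must, with a quantified probability, let the public's comparison of the actions depart from the one the evidence supports. Yet she needs to store almost nothing. Theorem 4 shows that one private bit recovers the value of unrestricted design.

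**1.1 Related Literature.** Three lines of work are closest to ours.

**Social learning from outcomes.** The model and the unrestricted benchmarks are due to Koh and Li (2026). Their Theorem 1 already rules out approximate efficiency for time-invariant coarsenings of an experiment whose likelihood ratios are bounded away from zero and infinity. It does not cover history-dependent rules or compute a value. Banihashem et al. (2023) bound the failure probability of myopic agents who see the whole history. In Kremer, Mansour and Perry (2014), Che and Hörner (2018), and Immorlica et al. (2020), the designer induces exploration by keeping past data from some agents. We measure what is lost without that instrument. Our distinction between $L=0$ and $L>0$ echoes that between unbounded and bounded beliefs in Smith and Sørensen (2000).

**Switching between martingales.** Real-time policies move one belief at a time, so beliefs form a bi-martingale (Aumann and Hart, 1986). Ni, Shen and Tang (2023) characterize the value of sequential persuasion with limited experiments abstractly, as a least superharmonic majorant. Mandelbaum, Shepp and Vanderbei (1990) and Jacka, Warren and Windridge (2011) solve problems of choosing which of several diffusions to run. We borrow their method of imposing smooth fit and then verifying. In our problem, each coordinate determines whether the other can move, and a coordinate can jump past the point where it freezes. This leads to a delay equation. The main technical step is to prove that its solution has the convexity needed for verification.

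**Finite memory.** Theorem 4 uses an idea from Cover (1969) and Hellman and Cover (1970): a small memory can detect a long run of extreme signals.

## 2. MODEL

**Actions, tastes, payoffs.** Actions $i\in\{1,2\}$ have independent values $\theta_i\in\{0,1\}$. At each date $t=0,1,\dots$, a new agent draws a taste $\xi_t\in[0,\lambda]^2$, independently of everything else. Tastes have a common density that is bounded above and away from zero. Action $i$ pays $\theta_i+\xi_{it}$. We assume $0<\lambda<1$, write $c:=1-\lambda$, and take the prior to be $\mu_0\in(0,c)^2$.

**Choices.** The public history $H_t$ lists past actions and messages. Let $\mu_{it}:=\mathbb P(\theta_i=1\mid H_t)$. Agent $t$ chooses the action $i_t$ that maximizes $\mu_{it}+\xi_{it}$. Choice probabilities are continuous in beliefs. Action $i$ is chosen with positive probability if and only if $\mu_{it}>\mu_{jt}-\lambda$, where $j\ne i$. We then call it *active*.

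**Signals.** The choice generates a fresh signal $s_t\sim\phi^{\theta_{i_t}}$, which only the designer sees. We assume $\phi^1\neq\phi^0$ and $\phi^1\ll\phi^0$. Define

$$L:=\operatorname*{ess\,inf}_{\phi^0}\frac{d\phi^1}{d\phi^0}\in[0,1),\qquad J(m):=\frac{Lm}{1-(1-L)m}\quad(0\le m<1).$$

Thus $J(m)$ is the posterior after the worst news, starting from belief $m$. Gaussian signals and conclusive bad news have $L=0$. Symmetric binary signals with accuracy $q\in(\frac12,1)$ have $L=(1-q)/q$. An experiment is *$\delta$-bounded* if, from every belief, one signal almost surely moves that belief by at most $\delta$. Let $\Phi_\delta$ be the set of such experiments.

**Information regimes.** The designer commits to a policy and sends a public message after each signal. We consider three classes of policies.

1. An *information policy* may base the message on the public history and all actions and signals so far.
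2. A *real-time policy* draws the message from a kernel that depends only on $(H_t,i_t,s_t)$. Let $\Sigma_{\mathsf{RT}}$ be the set of these policies. It contains full transparency and every fixed coarsening.
3. A *one-bit policy* also carries a private bit $b_t$. The message and $b_{t+1}$ depend only on $(H_t,i_t,s_t,b_t)$.

**Efficiency and discovery.** Let $E$ be the event that the regret $\max_i(\theta_i+\xi_{it})-(\theta_{i_t}+\xi_{i_tt})$ tends to zero. The *efficiency probability* and the *discovery probability* of a policy $\sigma$ are

$$V(\sigma):=\mathbb P(E),\qquad D(\sigma):=\mathbb P\big(\mu_t\to(1,1)\big).$$

Discovery almost surely implies $\theta=(1,1)$, so $D/(\mu_{10}\mu_{20})$ is its probability conditional on that state. A policy is *revealing* if, almost surely, $\mu_{it}\to\theta_i$ for every action chosen infinitely often. Koh and Li call this sampled-action revelation.

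**Benchmarks.** We use two results of Koh and Li (2026). By their Lemma 5, every revealing policy satisfies

$$V(\sigma)=1-\mu_{10}\mu_{20}+D(\sigma).\tag{1}$$

By their Theorems 3 and 4, if the priors are $x\ge y$, the supremum of $V$ over all information policies is

$$V^{\mathsf{ID}}=1\ \text{ if }x-y<\lambda,\qquad V^{\mathsf{ID}}=1-\frac{y(x-y-\lambda)}{1-y-\lambda}\ \text{ if }x-y>\lambda.\tag{2}$$

Their main text also assumes that the high-state log-likelihood ratio is bounded. Their appendix proves (1) and (2) without that assumption, and we do not impose it.

## 3. BALANCED LEARNING IN REAL TIME

**The value function.** Call the action with the higher belief the *leader* and the other the *underdog*. Put $g(x):=J((x-\lambda)_+)$. When the leader is at $x$, this is the lower limit of where one signal can send an active underdog.

We seek functions $A$ on $[0,1]$ and $G$ on $[0,c)$, and a constant $C>0$, such that with $v:=A'/2$,

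$$A(x)=Cx^2\ \text{ on }[0,\lambda],\qquad G(0)=0,\qquad A(1)=1,\tag{3}$$

and, for $\lambda\le x<1$,

$$A(x)-\lambda v(x)=(1-x)\,G(x-\lambda),\tag{4}$$

$$A(x)-(x-g(x))\,v(x)=(1-x)\,G(g(x)).\tag{5}$$

**Lemma 1.** *For each $L\in[0,1)$, the system (3)–(5) has a unique solution with $A$ real-analytic on $[\lambda,1]$ and $G$ real-analytic on $[0,c)$. Moreover, $A\in C^2[0,1]$, and $v$ and $G$ are nonnegative, increasing and convex.*

Let $W_L$ be the symmetric function on $[0,1]^2$ given, for $x\ge y$, by

$$W_L(x,y):=\begin{cases}A(x)-(x-y)\,v(x),&x-y<\lambda,\\ (1-x)\,G(y),&x-y\ge\lambda,\end{cases}\tag{6}$$

with $W_L(1,c):=0$.

**Theorem 1.** *For every experiment and prior as in Section 2,*

$$\sup_{\sigma\in\Sigma_{\mathsf{RT}}}D(\sigma)=W_L(\mu_0),$$

*and the supremum is approached by revealing policies. Hence the supremum of $V$ over revealing real-time policies is $1-\mu_{10}\mu_{20}+W_L(\mu_0)$.*

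*Proof sketch.* The full proof is in Appendix B. While the underdog is active, the designer splits its belief between $g(x)$ and the leader's belief $x$. The value is therefore affine in the underdog's belief, which gives (5). Once the underdog is inactive, she reports on the leader until the leader is confirmed or falls far enough to revive the underdog. The value is then affine in the leader's belief, which gives (4). The relation $A'=2v$ is smooth fit where the two actions exchange roles.

Two deviations must be ruled out. Reporting on the leader too early is unprofitable because $v$ is convex. Sending milder bad news is unprofitable because $G$ is convex. The proof of each convexity property uses the other, so we establish them together.

**When is filtering enough?** At $L=0$, the solution is $A(x)=x^2$ and $G(y)=y(y+\lambda)/(c-y)$. Substituting into (6) and comparing with (2) gives

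$$V^{\mathsf{ID}}=1-\mu_{10}\mu_{20}+W_0(\mu_0).\tag{7}$$

When the priors differ by exactly $\lambda$, the right side is $1$, so Theorem 1 gives (7) in that case too. Stockpiling is thus unnecessary when bad news can be arbitrarily strong. The next result quantifies the loss otherwise. Its second part also covers policies that stop learning altogether.

**Corollary 1.** *(i) There is $k=k(\mu_0,\lambda)>0$ such that, for all $L\in[0,1)$,*

$$kL\le1-\frac{W_L(\mu_0)}{W_0(\mu_0)}\le\frac{3L}{\lambda^2}.$$

*(ii) Every real-time policy, revealing or not, satisfies*

$$1-V(\sigma)\ge\lambda\,[\mu_{10}\mu_{20}-W_L(\mu_0)].$$

*In particular, $\sup_{\Sigma_{\mathsf{RT}}}V=1$ if and only if $L=0$ and $|\mu_{10}-\mu_{20}|\le\lambda$.*

**Signals with small impact.** Let $E_n(z):=\int_1^\infty e^{-zs}s^{-n}\,ds$ and $\beta:=E_1(c/\lambda)-E_2(c/\lambda)$. For $x\ge\lambda$ and $z=(1-x)/\lambda$, put

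$$A(x)=2E_3(z)-\lambda\beta z^2,\qquad G(x-\lambda)=\frac{E_1(z)-E_2(z)}{\lambda}-\beta(1+z).\tag{8}$$

For $x\le\lambda$, put $A(x)=\lambda^{-1}e^{1-1/\lambda}x^2$. Define $W_1$ from these functions by (6), with $v=A'/2$. We write $W_1^\lambda$ when the dependence on $\lambda$ matters.

The *underdog rule with cutoff $\varepsilon$* publishes a signal if and only if it concerns the active action with the lowest belief, with ties broken toward action 2. Once some belief leaves $(\varepsilon,1-\varepsilon)$, the rule publishes every new signal.

**Theorem 2.** *We have*

$$\lim_{\delta\downarrow0}\ \sup_{\phi\in\Phi_\delta}\Big|\sup_{\sigma\in\Sigma_{\mathsf{RT}}}D(\sigma)-W_1(\mu_0)\Big|=0.$$

*Underdog rules are revealing. For each $\gamma>0$, some underdog rule has $D\ge W_1(\mu_0)-\gamma$ for all sufficiently small $\delta$ and all $\phi\in\Phi_\delta$. Furthermore:*

*(i) if both priors are at most $\lambda$, then $W_1(\mu_0)=\mu_{10}\mu_{20}\,e^{1-1/\lambda}/\lambda$;*

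*(ii) for any fixed prior, $\lambda\log W_1^\lambda(\mu_0)\to-(1-\min_i\mu_{i0})$ as $\lambda\downarrow0$.*

When $\lambda\ge1/2$, part (i) covers every admissible prior. Koh and Li's Theorem 4B shows that, in the same small-impact limit, disclosing raw evidence is as good as unrestricted design. Theorem 2 identifies which of the designer's powers matters in that limit. The power to garble adds nothing in real time either. Without the power to store evidence, however, discovery is exponentially unlikely in $1/\lambda$.

## 4. THE VALUE OF SECRECY

**How far must public beliefs stray from the evidence?** Now allow any information policy. Let $\hat\mu_{it}$ be the belief of an observer who has also seen every signal before date $t$. Let $S_\eta$ be the event that, at some date,

$$\big|(\mu_{1t}-\mu_{2t})-(\hat\mu_{1t}-\hat\mu_{2t})\big|>\eta.$$

**Theorem 3.** *Let $\phi\in\Phi_\delta$ and $\eta\ge0$, and suppose $\lambda':=\lambda+\eta+\delta<1$. Every information policy satisfies*

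$$\mathbb P\big(S_\eta,\ \theta=(1,1)\big)\ge D(\sigma)-W_1^{\lambda'}(\mu_0).$$

*In particular, if $\sigma$ is revealing and both priors are at most $\lambda'$, then*

$$\mathbb P\big(S_\eta\mid\theta=(1,1)\big)\ge1-\frac{e^{1-1/\lambda'}}{\lambda'}-\frac{1-V(\sigma)}{\mu_{10}\mu_{20}}.$$

For example, take $\lambda=0.1$, $\mu_0=(0.2,0.2)$ and $\delta=0.01$. Consider revealing policies with $V\to1$, which exist by Koh and Li's Theorem 3. When both actions are high value, these policies must at some date leave the public's belief gap wrong by more than $0.14$, with limiting probability at least $0.8$.

**How much must the designer remember?** A secret can move beliefs a great deal while taking almost no space.

**Theorem 4.** *For every experiment and prior as in Section 2, the supremum of $V$ over revealing one-bit policies is $V^{\mathsf{ID}}$.*

The designer handles signals in batches of $n$ and remembers only whether every signal in the current batch has been very bad. This replaces $L$ by a number arbitrarily close to $L^n$. The proof shows that batches of size $n$ leave a gap of at most $3L^n/\lambda^2$ in the supremum.

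## 5. CONCLUSION

We have computed how much balance a designer can achieve without a private record. Two remarks follow.

**1. Coarsening in practice.** A platform can replace delay with filtering only if individual reports can be nearly conclusive evidence of low quality, as verified fraud might be. If every review is mildly informative, no real-time filter is approximately efficient. Pooling several reviews before reporting reduces the loss geometrically in the batch size.

**2. What remains open.** For non-revealing policies, Theorem 1 is exact for discovery, but Corollary 1 determines the least inefficiency only within a factor $\lambda$. We have also placed no cost on time, and our nearly optimal policies discard many signals. The exact real-time value with discounting, or with more than two actions, is not settled here.

---

# APPENDIX

## A. PRELIMINARIES

The first two lemmas describe what a real-time designer can do to beliefs. The third is used to finish our policies.

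**Lemma 2 (Belief dynamics).** *Under a real-time policy, the public posterior is always a product measure, and both beliefs are almost surely below $1$ at every date. At each date only the chosen action's belief moves, say from $m$ to $m'$. It satisfies $\mathbb E[m'\mid H_t,i_t]=m$ and $m'\ge J(m)$. If $\phi\in\Phi_\delta$, then also $|m'-m|\le\delta$.*

*Proof.* Given $H_t$, the action is independent of $\theta$. Given $(H_t,i_t,\theta)$, the message has law $\psi^{\theta_{i_t}}$, where $\psi$ is a garbling of $\phi$ determined by $(H_t,i_t)$. Bayes' rule gives the product form by induction, along with the martingale property. Garbling preserves the relations $\phi^1\ll\phi^0$ and $\phi^1\ge L\phi^0$. These give $m'<1$ and $m'\ge J(m)$. Finally, $m'$ is a conditional expectation of the posterior after the raw signal, which gives the last claim. ∎

**Lemma 3 (Feasible splits).** *Suppose an active action has belief $m$, the other action has belief $n<1$, and $g(n)<m^-<m<m^+<1$. A real-time policy can move $m$ to $\{m^-,m^+\}$ in almost surely finite time, leaving $n$ unchanged.*

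*Proof.* Let $b:=\max\{m^-,n-\lambda\}<m$. We have $J(b)<m^-$, because $J(m^-)<m^-$ and $g(n)<m^-$. Choose $m_1\in(b,m]$ with $J(m_1)<m^-$. The ratio $\ell$ of the odds of $m^-$ to the odds of $m_1$ then lies in $(L,1)$.

The set $B:=\{d\phi^1/d\phi^0\le\ell\}$ has $0<\phi^0(B)<1$. Its indicator is a binary experiment with one likelihood ratio at most $\ell$ and the other equal to some $U>1$. Any binary experiment with likelihood ratios in $[\ell,U]$ induces a mean-preserving contraction of this indicator's posteriors. It is therefore a garbling of $\phi$ (Blackwell, 1953).

Choose a grid $m^-=m_0<m_1<\dots<m_N=m^+$ that contains $m$, with consecutive odds ratios from $m_1$ onward at most $\min\{U,1/\ell\}$. When the action is chosen at an interior grid point, use the garbling that moves its belief to the two neighboring points. Otherwise send a null message. All interior points exceed $n-\lambda$, so the action stays active, and this finite chain is absorbed. ∎

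**Lemma 4 (Transparency).** *Suppose that, from independent beliefs $(x,y)$, every new signal is published. Then every action chosen infinitely often is learned, and the probability of discovery is at least*

$$T(x,y):=(x-c)_+(y-c)_+/\lambda^2.$$

*Proof.* Draw each action's future signals in advance. The posteriors along these two streams are independent martingales converging to $\theta_1$ and $\theta_2$. This gives the first claim.

By optional stopping, a stream started at $m>c$ stays above $c$ forever, and hence converges to $1$, with probability at least $(m-c)/\lambda$. Suppose both streams do so. If an action were chosen finitely often, its belief would settle at a value above $c$, so its choice probability would stay bounded away from zero. The conditional Borel–Cantelli lemma rules this out. Both actions are therefore chosen infinitely often, and both beliefs converge to $1$. ∎

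## B. PROOF OF THEOREM 1

**Outline.** Sections B.1 and B.2 prove Lemma 1. Section B.3 shows that $W_L(\mu_t)$ is a supermartingale under every real-time policy. Section B.4 constructs policies under which it is nearly a martingale.

For $L=0$, equation (5) reads $2A=xA'$. This forces the explicit solution given before (7), which has all the properties in Lemma 1. In Sections B.1 and B.2 we therefore take $0<L<1$ and write $\kappa:=1-L$. We set $C=1$ and rescale at the end.

### B.1 Existence and uniqueness

Write $u=x-\lambda$, $\tilde A(u)=A(u+\lambda)$, $d(u)=u+\lambda-J(u)$, and $\alpha=\lambda/d$. Equations (4) and (5) are equivalent to

$$\tilde A'=\frac2d\big[\tilde A-(c-u)\,G\circ J\big],\qquad G=\alpha\,G\circ J+\frac{(1-\alpha)\tilde A}{c-u}.\tag{9}$$

The initial conditions are $\tilde A(0)=\lambda^2$ and $G(0)=0$.

Fix $q\in(L,1)$. On a small complex disc $|u|<\rho$, we have $|J(u)|\le q|u|$ and $|\alpha|\le q^{-1/2}$, and both $d$ and $c-u$ are bounded away from zero. Consider bounded holomorphic functions on this disc, with the supremum norm. By the Schwarz lemma, the map $G\mapsto\alpha\,G\circ J$ has norm at most $\sqrt q$ on the functions that vanish at $0$.

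Since $\alpha(0)=1$, the last term in (9) vanishes at $0$. The second equation therefore determines $G$ as a linear function of $\tilde A$, with norm bounded uniformly in small $\rho$. The integrated first equation becomes $\tilde A=\lambda^2+R\tilde A$, where $R$ is linear and $\|R\|=O(\rho)$. For small $\rho$ it has a unique solution, which is real on the real axis by uniqueness.

Now suppose the solution is known on $[0,b)$, with $b\le c$. Then $G\circ J$ is known and analytic on $[0,J^{-1}(b))$. The first equation in (9) is a linear ODE that extends $\tilde A$ uniquely to that interval. The second extends $G$ to $[0,\min\{J^{-1}(b),c\})$. The iterates of $J^{-1}$ tend to $1$, so finitely many steps give $G$ on $[0,c)$ and $\tilde A$ on $[0,c]$.

### B.2 Convexity

In this subsection, $v$, $g$ and their derivatives are evaluated at $x=u+\lambda$. Thus $g=J(u)$ and $d=x-g$. Subtracting (5) from (4) gives, for $u>0$,

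$$v=(1-x)\,\frac{G(u)-G(g)}{u-g}.\tag{10}$$

Differentiating (4) and (5) once gives

$$2v-\lambda v'=(1-x)G'(u)-G(u),\qquad(1+g')v-d\,v'=(1-x)g'G'(g)-G(g).\tag{11}$$

Put $Q:=2(v'+G'(g))$ and $\Delta:=G'(u)-G'(g)$. Differentiating again gives

$$(1-x)G''(u)=Q+2\Delta-\lambda v'',\tag{12}$$

$$d\,v''=g'Q-(1-x)(g')^2G''(g)+g''\,[v-(1-x)G'(g)].\tag{13}$$

*Step 1: The initial point.* At $u=0$ we have $g=0$, $g'=L$ and $d=\lambda$. Equation (4) gives $v=\lambda$. Then (11) gives $v'=1$ and $cG'(0)=\lambda$. These values match $A(x)=x^2$ on the left, so $A$ is $C^2$. The bracket in (13) vanishes and $Q=2/c$. Solving (12) and (13) gives

$$\lambda v''=\frac{LQ}{1+L}>0,\qquad cG''(0)=\frac{Q}{1+L}>0.$$

*Step 2: Three inequalities for $J$.* For $0\le u<c$,

$$(1-x)g'\le c-g,\qquad\lambda g'\le d,\qquad\lambda(1-x)g''\le2d.\tag{14}$$

Indeed, $J$ is convex and $J(m)\le m$. Hence $(c-u)J'(u)\le J(c)-J(u)\le c-g$ and $\lambda J'(u)\le J(x)-J(u)\le d$.

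For the third inequality, note that $J''(u)=2L\kappa/(1-\kappa u)^3$. Both $L$ and $\kappa(1-x)$ are at most $1-\kappa u$. Using $\lambda\le1-u$, we get

$$\tfrac12\lambda(1-x)g''\le\frac{\lambda}{1-\kappa u}=\lambda+\frac{\lambda\kappa u}{1-\kappa u}\le\lambda+\frac{\kappa u(1-u)}{1-\kappa u}=d.$$

*Step 3: Neither second derivative can vanish first.* Suppose $u\in(0,c)$ is the first point at which $v''(u+\lambda)$ or $G''(u)$ is zero. Up to this point, $v'$ and $G'$ are positive and increasing. So $Q>0$ and $\Delta\ge0$.

Apply (12) at the earlier point $g<u$. This gives

$$0<(c-g)G''(g)=2\big(v'(g+\lambda)+G'(g)\big)-\lambda v''(g+\lambda)<Q.$$

By the first inequality in (14),

$$0<(1-x)(g')^2G''(g)<g'Q.$$

By (10) and the convexity of $G$ on $[0,u]$,

$$0\le v-(1-x)G'(g)\le(1-x)\Delta.$$

Substituting these two bounds into (13) gives

$$0<d\,v''<g'Q+(1-x)g''\Delta.$$

The other two inequalities in (14) now yield $0<\lambda v''<Q+2\Delta$. By (12), $G''(u)>0$ as well. This is a contradiction.

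Hence $v$ and $G$ are increasing and convex, and $A(1)>0$. Dividing by $A(1)$ completes the proof of Lemma 1. ∎

For every $L\in[0,1)$, equation (10) and the convexity of $G$ imply

$$v(x)\le(1-x)\,G'(x-\lambda)\qquad(\lambda\le x<1).\tag{15}$$

### B.3 The upper bound

Write $W=W_L$ and $a(x):=A(x)/x^2$, with $a(0):=C$.

**Lemma 5.** *(i) The function $a$ is nondecreasing, $xv\ge A$, and $0\le W(x,y)\le xy$. If $0\le x-y\le\lambda$ and $x<1$, then $W(x,y)\le a(x)xy$.*

*(ii) Fix $n\in[0,1)$ and let $w:=W(\cdot,n)$. There is a concave function $\bar w\ge w$ on $[g(n),1]$ that equals $w$ on $[(n-\lambda)_+,1]$.*

*Proof.* (i) The function $xv-A$ vanishes at $0$. Its derivative $xv'-v$ is nonnegative, because $v$ is convex and $v(0)=0$. So $a'=2(xv-A)/x^3\ge0$ and $a\le1$.

For $0\le x-y\le\lambda$, it follows that $A-(x-y)v\le Ay/x=a(x)xy$. For $x-y\ge\lambda$, $W$ is affine in $x$ and is at most $xy$ at both $x=y+\lambda$ and $x=1$. Nonnegativity follows from (3), (4), and $v,G\ge0$.

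(ii) On $[(n-\lambda)_+,n]$, $w$ is affine with slope $v(n)$. Between $n$ and $\min\{n+\lambda,1\}$,

$$w'(m)=v(m)-(m-n)v'(m),\qquad w''(m)=-(m-n)v''(m)\le0,\tag{16}$$

where the second formula holds for $m\ne\lambda$. The two slopes at $m=n$ agree.

If $n<c$, then $w$ is continuous at $x=n+\lambda$ by (4), and it has slope $-G(n)$ to the right of that point. By the first equation in (11) and by (15), its slope to the left is

$$v(x)-\lambda v'(x)=-G(n)+(1-x)G'(n)-v(x)\ge-G(n).$$

If $n=c$, the convention $W(1,c)=0$ can only lower the value at the endpoint. So $w$ is concave on $[(n-\lambda)_+,1]$.

If $n>\lambda$, define $\bar w$ on $[g(n),n-\lambda]$ by extending the affine piece. On this interval $w=(1-n)G$ is convex. By (4) and (5), it meets the extension at both endpoints. Hence $w\le\bar w$. ∎

Now fix a real-time policy. The chosen action is almost surely active, so its belief $m$ exceeds $n-\lambda$, where $n$ is the other belief. By Lemma 2, its new belief satisfies $m'\ge J(m)\ge g(n)$. Conditional on $(H_t,i_t)$, Jensen's inequality gives

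$$\mathbb E\,w(m')\le\mathbb E\,\bar w(m')\le\bar w(m)=w(m).$$

Thus $W(\mu_t)$ is a nonnegative supermartingale. Since $W$ is continuous at $(1,1)$ with value $1$, Fatou's lemma gives $D(\sigma)\le W(\mu_0)$.

### B.4 The lower bound

Fix $\varepsilon\in(0,\lambda/2)$ with $\mu_0\in(\varepsilon,1-\varepsilon)^2$. Let $r>0$ be the minimum of $m-J(m)$ over $[\varepsilon,1-\varepsilon]$. Choose

$$0<h<\tfrac12\min\{\varepsilon,\ r,\ c-J(c)\}.$$

The policy proceeds in rounds. Let $x\ge y$ be the beliefs at the start of a round.

- If $y\le\varepsilon$ or $x\ge1-\varepsilon$, stop and publish all future signals.
- Otherwise, if $x-y<\lambda$, play an *underdog round*: split $y$ into $\{g(x)+h,\ x+h\}$.
- Otherwise, play a *leader round*: split $x$ into $\{y+\lambda-h,\ 1-\varepsilon\}$.

In an underdog round, $g(x)+h\le J(y)+h\le y-r/2$. Both kinds of round are therefore feasible by Lemma 3.

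*Step 1: Counting rounds.* Beliefs observed at the ends of rounds are martingales in $[0,1]$. The expected sum of their squared increments is thus at most $1/2$. An underdog round moves a belief up by at least $h$ or down by at least $r/2$. The numbers $N_+$ and $N_-$ of these two outcomes satisfy

$$\mathbb EN_+\le\frac1{2h^2},\qquad\mathbb EN_-\le\frac2{r^2}.$$

A leader round is either the first round or follows a downward underdog round, so there are at most $1+N_-$ of them. The policy therefore stops at an almost surely finite date $\tau$. By Lemma 4, it is revealing.

*Step 2: Losses before $\tau$.* Through date $\tau$, beliefs stay in $[0,1-\varepsilon/2]$. There, $W$ is Lipschitz and $v''$ is bounded. Below, $K$ is a constant that depends on $\varepsilon$ but not on $h$.

In each round, let $w$ be $W$ as a function of the belief being split. Define an affine function $p$ by $p(m)=A(x)-(x-m)v(x)$ in an underdog round and $p(m)=(1-m)G(y)$ in a leader round. It agrees with $w$ at the starting belief. The expected fall in $W$ during the round is therefore the expectation of $p-w$ at the final belief.

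In an underdog round, $p=w$ at $g(x)$ by (3) and (5), so $|p-w|\le Kh$ at $g(x)+h$. By (16), $|p-w|\le Kh^3$ at $x+h$. In a leader round, $p=w$ on $[y+\lambda,1]$, so $|p-w|\le Kh$ at both outcomes. Summing over rounds gives

$$W(\mu_0)-\mathbb EW(\mu_\tau)\le Kh^3\,\mathbb EN_++Kh\,(1+2\,\mathbb EN_-)\le Kh\Big(\frac32+\frac4{r^2}\Big).$$

*Step 3: Losses at $\tau$.* The policy can stop in three ways.

- Some belief is at most $\varepsilon$. Then $W(\mu_\tau)\le\varepsilon$.
- An underdog round has moved up. Then both beliefs exceed $1-2\varepsilon$, so $T(\mu_\tau)\ge1-4\varepsilon/\lambda$.
- A leader round has moved up. Then $W(\mu_\tau)=\varepsilon G(y)$, where $y$ is either the lower prior or at most $J(c)+h$. Thus $y\le y^*:=\max\{\min_i\mu_{i0},\,(J(c)+c)/2\}<c$.

In every case, $W(\mu_\tau)-T(\mu_\tau)\le\varepsilon\max\{4/\lambda,\,G(y^*)\}$. Lemma 4 gives $D\ge\mathbb E\,T(\mu_\tau)$. Letting $h\downarrow0$ and then $\varepsilon\downarrow0$ shows that revealing policies approach $W(\mu_0)$. The statement about $V$ follows from (1). ∎

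## C. PROOFS OF REMAINING RESULTS

### C.1 Proof of Corollary 1

(i) The case $L=0$ is trivial, so let $L>0$. For $x\ge y+\lambda$, the ratio $W_L/W_0$ does not depend on $x$. We may therefore assume $0\le x-y\le\lambda$ and $x<1$, in which case $W_0=xy$.

By (3) and (5), for all $x\in(0,1)$,

$$xv-A=gv-(1-x)G(g),\qquad(\log a)'=\frac{2(xv-A)}{xA}.\tag{17}$$

For $x\ge\lambda$, equation (5) gives $v\le A/(x-g)\le A/\lambda$. Also, $g\le x$ and $g\le L(x-\lambda)_+/\lambda$. Hence

$$0\le(\log a)'\le\frac{2g}{\lambda x}\le\min\Big\{\frac2\lambda,\ \frac{2L}{\lambda^2}\Big\}.\tag{18}$$

Since $a(1)=1$, this gives $a\ge1-2L/\lambda^2$. Moreover,

$$W_L(x,y)=(1-x)G(g)+(y-g)v\ge(y-g)\,a(x)\,x,$$

and $g\le Ly/\lambda$. Together these prove the upper bound.

For the lower bound, take $x>\lambda$, and put $u=x-\lambda$ and $\tilde x=g+\lambda\le x$. Lemma 5(i) gives $v(x)\ge a(x)x$ and

$$(1-\tilde x)G(g)=W_L(\tilde x,g)\le a(x)\,\tilde x\,g.$$

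By (17),

$$xv-A\ge a(x)\,g\,\frac{x-\tilde x}{1-\tilde x}\ge a(x)\,g\,(u-g).$$

Since $g\ge Lu$ and $u-g\ge(1-L)u(1-u)$, we obtain $(\log a)'\ge2L(1-L)u^2(1-u)$. Thus, for $0\le x-y\le\lambda$,

$$\frac{W_L(x,y)}{xy}\le a(x)\le\exp\Big(-2L(1-L)\int_{(x-\lambda)_+}^{c}u^2(1-u)\,du\Big).$$

This proves the lower bound for $L\le1/2$.

To cover larger $L$, replace a signal, with some probability, by an independent draw from $\phi^0$. This garbling can raise $L$ to any larger value below $1$. By Theorem 1, $W_L(\mu_0)$ is therefore nonincreasing in $L$. The bound extends to all $L$ after halving $k$.

(ii) Let $F(x,y):=xy-W_L(x,y)$. By Lemma 2, $\mu_{1t}\mu_{2t}$ is a martingale, so $F(\mu_t)$ is a bounded submartingale. Let $(X,Y):=\lim_t\mu_t$.

Suppose $X>Y$ and $\theta=(1,1)$. Almost surely, for every rational $q$ with $0<2q<\lambda$, agents with $\xi_{2t}-\xi_{1t}\in(q,2q)$ arrive infinitely often. If also $2q<X-Y$, these agents eventually choose action 1 and have regret above $q$. So $E$ fails. The case $X<Y$ is symmetric.

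Suppose instead that $X=Y$ and $\theta_1\ne\theta_2$. By the conditional Borel–Cantelli lemma, the low-value action is chosen infinitely often. Each such choice has regret at least $1-\lambda$, so $E$ again fails.

The limiting posterior is a product measure. Therefore

$$1-V\ge\mathbb E\big[XY\,\mathbf 1\{X\ne Y\}+2X(1-X)\,\mathbf 1\{X=Y\}\big].$$

We always have $\lim_tF(\mu_t)\le XY$. At points of the diagonal, $F$ is continuous, and (18) gives

$$F(x,x)=x^2(1-a(x))\le\frac{2x(1-x)}{\lambda}.$$

Hence $1-V\ge\lambda\,\mathbb E\lim_tF(\mu_t)\ge\lambda F(\mu_0)$.

Finally, $W_0(\mu_0)=\mu_{10}\mu_{20}$ if and only if $|\mu_{10}-\mu_{20}|\le\lambda$. The last claim now follows from (i), (ii) and Theorem 1. ∎

### C.2 Proof of Theorem 2

*Step 1: Properties of the closed form.* We use the identities $E_n'=-E_{n-1}$ and $nE_{n+1}(z)=e^{-z}-zE_n(z)$. From (8), for $\lambda\le x<1$,

$$v=\frac{E_2(z)}\lambda+\beta z,\qquad v'=\frac{E_1(z)}{\lambda^2}-\frac\beta\lambda,\qquad v''=\frac{E_0(z)}{\lambda^3}>0.$$

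The same identities give (4), together with

$$G(x-\lambda)=\lambda v'-v,\qquad(1-x)\,G'(x-\lambda)=v.\tag{19}$$

The definition of $\beta$ gives $G(0)=0$. So at $x=\lambda$ we have $A=\lambda v=\lambda^2v'$. With $z_0=c/\lambda$,

$$v'(\lambda)=\frac{z_0E_1(z_0)+E_2(z_0)}{\lambda}=\frac{e^{1-1/\lambda}}{\lambda}.$$

Hence the two pieces of $A$ join in a $C^2$ manner, and $v$ is increasing and convex. By (19), $G$ is increasing and convex, and (15) holds with equality. Also $A(1)=1$ and $v(1)=1/\lambda$.

The proof of Lemma 5 therefore applies with $g(n)=(n-\lambda)_+$. It shows that $W_1\ge0$ and that, for $n<1$,

$$W_1^\lambda(\cdot,n)\text{ is concave on }[(n-\lambda)_+,1].\tag{20}$$

By (16) and (19), the slopes of $W_1(\cdot,n)$ match at $n-\lambda$, $n$ and $n+\lambda$.

The function $W_1$ is continuous on $[0,1]^2$. At the point $(1,c)$ this holds because, for $y\le x-\lambda$,

$$(1-x)G(y)\le A(x)-\lambda v(x)\to0\quad\text{as }x\to1.$$

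On the boundary of the square, $W_1$ equals the function $T$ of Lemma 4.

Part (i) is immediate from (6). For part (ii), use $E_3(z)\sim e^{-z}/z$ and $E_1(z)-E_2(z)\sim e^{-z}/z^2$ as $z\to\infty$. Equal priors $y$ give the value $A(y)$, with $z=(1-y)/\lambda$. For small $\lambda$, unequal priors $x>y$ give the value $(1-x)G(y)$, with $z=(1-y)/\lambda-1$. In both cases, the terms containing $\beta$ are exponentially smaller than the leading term.

*Step 2: Upper bound.* Let $\phi\in\Phi_\delta$ with $\lambda+\delta<1$. By Lemma 2, the chosen action's belief exceeds $n-\lambda-\delta$ both before and after the message. By (20), $W_1^{\lambda+\delta}(\mu_t)$ is a supermartingale, so $D\le W_1^{\lambda+\delta}(\mu_0)$. By the closed form, this bound tends to $W_1^\lambda(\mu_0)$ as $\delta\downarrow0$.

*Step 3: The underdog rule.* Fix a cutoff $\varepsilon$ with $\mu_0\in(\varepsilon,1-\varepsilon)^2$, and let $\delta<\varepsilon/2$. Let $\tau$ be the first date at which a belief leaves $(\varepsilon,1-\varepsilon)$.

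The action targeted by the rule is active, and beliefs do not move until it is chosen. If $\tau$ were infinite, some action would thus have infinitely many signals published. Publication does not depend on a signal's content, so that action's belief would tend to $0$ or $1$, a contradiction. Hence $\tau<\infty$ almost surely, and the rule is revealing by Lemma 4.

By Step 1, the sections $W_1(\cdot,n)$ have $K$-Lipschitz derivatives on $[0,1-\varepsilon/2]$, uniformly in $n\le1-\varepsilon/2$. Here $K$ depends only on $\varepsilon$ and $\lambda$.

Consider the martingale $Z_t:=\mu_{1t}-\mu_{2t}$ at a date $t<\tau$. The targeted belief lies in $[(n-\lambda)_+,n]$ or in $[n+\lambda,1]$, and the section is affine on each of these intervals. If $Z_t$ is farther than $\delta$ from $\{-\lambda,0,\lambda\}$, the next step stays in the same interval, so $W_1$ has no drift. Otherwise, its expected fall is at most

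$$\tfrac K2\,\mathbb E\big[(Z_{t+1}-Z_t)^2\mid H_t\big].$$

Define $\chi$ by $\chi(0)=\chi'(0)=0$, with $\chi''$ the indicator of the $2\delta$-neighborhood of $\{-\lambda,0,\lambda\}$. Then $\chi$ is convex and $0\le\chi\le12\delta$ on $[-1,1]$. In the second case above, $\chi(Z_t)$ has drift exactly $\frac12\mathbb E[(Z_{t+1}-Z_t)^2\mid H_t]$. Hence $W_1(\mu_t)+K\chi(Z_t)$, stopped at $\tau$, is a bounded submartingale. It follows that

$$\mathbb EW_1(\mu_\tau)\ge W_1(\mu_0)-12K\delta.$$

Let $\omega(\varepsilon)$ be the maximum of $|W_1-T|$ over points within $\varepsilon$ of the boundary of the square. By Step 1, $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Lemma 4 gives, for every $\phi\in\Phi_\delta$,

$$D\ge\mathbb E\,T(\mu_\tau)\ge W_1(\mu_0)-12K\delta-\omega(\varepsilon).$$

Choosing $\varepsilon$ small and then $\delta$ small completes the proof. ∎

### C.3 Proof of Theorem 3

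Work in the filtration generated by all past actions, signals and messages. Messages add no information about $\theta$ beyond the signals. The posterior in this filtration is therefore a product measure with marginals $\hat\mu_t$. Conditional on the action, only the chosen coordinate moves, by a mean-zero step of size at most $\delta$.

Let $\tau$ be the first date at which the inequality defining $S_\eta$ holds. For $t<\tau$, the chosen action $i$ is active, so $\hat\mu_{it}>\hat\mu_{jt}-\lambda-\eta$. Its next value therefore exceeds $\hat\mu_{jt}-\lambda'$. By (20), $W_1^{\lambda'}(\hat\mu_{t\wedge\tau})$ is a nonnegative supermartingale.

The limit of $\mu_t$ is the conditional expectation of the limit of $\hat\mu_t$, given the entire public history. So $\mu_t\to(1,1)$ almost surely implies $\hat\mu_t\to(1,1)$. Fatou's lemma gives

$$\mathbb P\big(\mu_t\to(1,1),\ \tau=\infty\big)\le W_1^{\lambda'}(\mu_0).$$

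Up to a null set, the rest of the discovery event lies in $S_\eta\cap\{\theta=(1,1)\}$. This proves the first inequality. The second follows from (1) and the closed form. ∎

### C.4 Proof of Theorem 4

Fix $\ell\in(L,1)$ and an integer $n\ge1$, and let $B=\{d\phi^1/d\phi^0\le\ell\}$. Let $\psi$ be the binary experiment that reports whether $n$ independent signals all lie in $B$. It satisfies the assumptions of Section 2. Its lowest likelihood ratio is

$$L_n=\big(\phi^1(B)/\phi^0(B)\big)^n\le\ell^n.$$

Run the policy of Section B.4 for $\psi$, obtaining each draw of $\psi$ from the next $n$ signals about the action whose belief is being split. The position within a batch is public, because actions are public. The private bit records whether all signals so far in the batch lie in $B$. Messages are null until the $n$th signal, so public beliefs do not move during a batch. At the $n$th signal, the designer computes the draw of $\psi$, sends the prescribed garbling, and resets the bit. After the last round, she publishes every new signal.

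This is a revealing one-bit policy, and the estimates of Section B.4 apply unchanged. As $h\downarrow0$ and then $\varepsilon\downarrow0$, the lower bound on its discovery probability tends to $W_{L_n}(\mu_0)$. By Corollary 1(i), this is at least $W_0(\mu_0)-3\ell^n/\lambda^2$. Letting $\ell\downarrow L$ and using (1) and (7), policies with batches of size $n$ satisfy

$$\sup V\ge V^{\mathsf{ID}}-\frac{3L^n}{\lambda^2}.$$

Now let $n\to\infty$. The reverse inequality holds because every one-bit policy induces an information policy. ∎
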